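\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf The Optimal Trade-off Between Expected and High-Probability Regret Under Sub-Weibull Noise and the Polyak-\L ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the online minimization of time-varying costs that satisfy the Polyak-\L ojasiewicz (PL) inequality, when a noisy gradient is observed only at the point being played. We determine the smallest possible probability that the instantaneous regret exceeds a level $r$, among all randomized algorithms whose expected regret is at most $m$. The upper and lower bounds match up to constants in the exponent, with no logarithmic loss, for centered noise ranging from sub-Gaussian through sub-Weibull to finite variance. They cover every level $r\gtrsim m$ when minimizers are unique, and every level up to $\kappa m$ otherwise, where $\kappa$ is the condition number. The two goals conflict: under sub-Weibull noise, every algorithm loses a factor of order at least $\sqrt\kappa$ at some confidence level. The trade-off is attained by gradient descent with a speed limit. We also obtain the minimax expected regret and the minimax $(1-\delta)$-quantile. For tail parameter $\theta$, the latter grows as $\log^{2\theta/(2\theta+1)}(1/\delta)$ and has a phase transition at sub-exponential noise.
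\end{abstract}

\section{Introduction}

We consider the time-varying problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f_t(x),\qquad t=0,1,2,\dots,
\end{equation}
where each $f_t$ is $L$-smooth and satisfies the PL inequality with constant $\mu$~\cite{karimi}, and consecutive costs differ by at most $\psi$. At time $t$, an algorithm plays $x_t$, incurs the instantaneous regret $r_t:=f_t(x_t)-f_t^*$, and observes $\nabla f_t(x_t)$ corrupted by noise of size $K$. This is the situation in feedback-based optimization, where a gradient is measured by applying an input to a physical system. Both the typical regret and its rare large values matter there.

Kim, Madden and Dall'Anese~\cite{kim} analyzed online gradient descent for \eqref{eq:problem} under sub-Weibull errors with tail parameter $\theta$. Writing $\kappa:=L/\mu$, they bounded $r_t$ by a multiple of $\kappa\psi+K^2/\mu$ in expectation, and by $\log^{2\theta}(2/\delta)$ times this quantity with probability $1-\delta$. Their errors may be biased, and they suggested that working with a filtration could tighten their analysis. We take the errors to be conditionally centered and ask: \emph{which pairs of guarantees, one in expectation and one in high probability, can an online algorithm achieve?}

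The answer is governed by speed. To keep its expected regret below $m$, an algorithm must be prepared to move at speed $\psi/\sqrt{\mu m}$ when the observed gradients call for it. A run of unlucky errors can produce the same observations while the algorithm is in fact climbing. A faster algorithm needs a shorter run to reach a given height, so it gets there more often. We show that this mechanism determines the whole trade-off.

\emph{Prior works}. Minimax rates for the expected cumulative regret of convex costs under a variation budget were found in~\cite{besbes}. For strongly convex costs, lower bounds on tracking and dynamic regret appear in~\cite{madden-track,sahu}, and high-probability upper bounds in~\cite{cutler,sahu}. Upper bounds for time-varying PL costs are given in~\cite{kim,pun}. For static non-convex costs, high-probability bounds beyond sub-Gaussian noise are given in~\cite{madden-sw,sadiev,ou}. Chain constructions~\cite{carmon,arjevani} give the oracle complexity of static PL problems with exact gradients~\cite{yue} and with finite-moment noise~\cite{ou}. The bounds in~\cite{ou} match up to logarithms, and the lower bound holds at constant confidence. To our knowledge, the optimal dependence on the confidence level in \eqref{eq:problem} was not known, nor was any conflict between it and the expected regret.

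Conflicts between mean and tail were discovered for the cumulative regret of multi-armed bandits by Fan and Glynn~\cite{fan} and by Simchi-Levi, Zheng and Zhu~\cite{simchi}. Like them, we use a change of measure. We also use normalized mini-batch steps~\cite{hazan}, the majority estimator of Nemirovski and Yudin as presented in~\cite{hsu}, the combination of estimators across confidence levels~\cite{devroye}, and exponential drift conditions~\cite{hajek}.

\emph{Contributions}. Our results are the following.

\emph{(i)} We characterize the optimal trade-off between the mean and the tail of $r_t$ over all algorithms (Theorem~\ref{thm:main}).

\emph{(ii)} We show that the trade-off is attained by a normalized gradient method whose batch length sets its speed. For very large levels, a second, slower speed is added.

\emph{(iii)} We deduce the minimax regret at every confidence level, and we show that no single algorithm attains it at all levels (Corollaries~\ref{cor:quantile} and~\ref{cor:universal}).

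Section~\ref{sec:prelim} describes the model and Section~\ref{sec:main} states the trade-off. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We first fix the class of problems and the error model.\footnote{\emph{Notation}. Norms are Euclidean and $u_+:=\max\{u,0\}$. The letters $c,C$ denote positive constants that depend only on $\theta$ and may change between occurrences. Indexed constants such as $c_1,A_1$ also depend only on $\theta$, but stay fixed. We write $a\asymp b$ for $cb\le a\le Cb$, and $\KL$ for the Kullback-Leibler divergence.}

\subsection{Modeling and Definitions}

Fix $L\ge\mu>0$ and $\psi,K>0$. Subtracting $f_t^*:=\min f_t$ changes neither gradients nor regrets, so we normalize $f_t^*=0$.

\begin{assumption}\label{as:pl}
Each $f_t:\R^n\to\R$ attains its minimum value $0$, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_t\|^2\ge2\mu f_t$.
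\end{assumption}

\begin{assumption}\label{as:drift}
The origin minimizes $f_0$, and $\sup_x|f_t(x)-f_{t-1}(x)|\le\psi$ for all $t\ge1$.
\end{assumption}

This is the variability measure of~\cite{kim}, taken over $\R^n$. In examples we omit the normalization; it then suffices that the costs change by at most $\psi/2$ per step. We use the standard inequalities
\begin{equation}\label{eq:basic}
2\mu f_t(x)\le\|\nabla f_t(x)\|^2\le2Lf_t(x),\qquad f_t(x)\ge\tfrac\mu2\,\mathrm{dist}(x,\arg\min f_t)^2 .
\end{equation}
The last one is the quadratic growth property of PL functions~\cite{karimi}. The upper bound on the gradient holds for every non-negative smooth function. Applied to $f_{t'}-f_t+\psi|t'-t|$, it gives
\begin{equation}\label{eq:graddrift}
\|\nabla f_{t'}(x)-\nabla f_t(x)\|\le3\sqrt{L\psi|t'-t|}.
\end{equation}

An \emph{algorithm} specifies, in each dimension, a point $x_t$ as a measurable function of a random seed and of $v_0,\dots,v_{t-1}$, where $v_t:=\nabla f_t(x_t)+e_t$. It may know all parameters of the model. Let $\cF_t$ be generated by the seed and $v_0,\dots,v_{t-1}$.

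\subsection{Sub-Weibull errors}

Fix $\theta\in[1/2,\infty]$. Let $I(u):=u^2$ for $0\le u\le1$. For $u>1$, let $I(u):=u^{1/\theta}$ if $\theta<\infty$ and $I(u):=1+2\log u$ if $\theta=\infty$. The function $I$ is increasing and unbounded, and
\[
I(u)\le u^2\le Ce^{I(u)},\qquad I(au)\le a^2I(u)\quad\text{for }a\ge1 .
\]

\begin{assumption}\label{as:noise}
$\E[e_t\mid\cF_t]=0$ and $\E[\exp I(\|e_t\|/K)\mid\cF_t]\le2$.
\end{assumption}

Up to a constant factor in $K$, the second condition says that $\|e_t\|$ is conditionally sub-Weibull~\cite{vlad} if $\theta<\infty$, and that the conditional variance is bounded if $\theta=\infty$.

A \emph{problem} consists of a dimension, a deterministic sequence of costs, and conditional laws for the errors, satisfying Assumptions~\ref{as:pl}--\ref{as:noise}. Let $\cP$ be the class of all problems, and $\cP_1$ the subclass in which each $f_t$ has a unique minimizer. The next lemma gives the price of hiding a gradient difference $d$.

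\begin{lemma}[Imitation]\label{lem:imitate}
Let $d\in\R^n$ and $u=\|d\|/K$. There are random vectors $e,e'$ satisfying Assumption~\ref{as:noise} such that
\begin{enumerate}
\item[(a)] $e=0$ and $\KL(e\,\|\,d+e')\le(C+I(u))\mathbf 1\{d\ne0\}$.
\end{enumerate}
There are also such vectors with
\begin{enumerate}
\item[(b)] $\KL(e\,\|\,d+e')\le CI(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $d=0$, take $e=e'=0$. For (a), let $p=c_0e^{-I(u)}$. Let $e'=-d$ with probability $p$, and $e'=pd/(1-p)$ otherwise. Then $\E e'=0$ and $pu\le Cc_0$, so $\E e^{I(\|e'\|/K)}\le c_0+e^{I(2pu)}\le2$ for small $c_0$. The divergence is $\log(1/p)$. This also proves (b) when $u>1/8$.

For $u\le1/8$, let $w=Kd/(2\|d\|)$. Let $e$ be uniform on $\{\pm w\}$, and let $d+e'=\pm w$ with probabilities $(1\pm2u)/2$. Both errors are centered and have norm at most $5K/8$. The divergence is $-\frac12\log(1-4u^2)\le4u^2$.
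\end{proof}

\section{The Optimal Trade-off}\label{sec:main}

\subsection{Regret in expectation and in high probability}

For a given class of problems, define
\[
\pi(m,r):=\inf\Big\{\sup\PP[r_t>r]\ :\ \text{algorithms with }\sup\E[r_t]\le m\Big\},
\]
where both suprema run over all times and all problems in the class. The answer involves
\begin{align}
r_\star&:=\kappa\psi+\frac{K\sqrt{L\psi}}{\mu},\\
\Lambda(m,r)&:=\frac r\psi\ \min_{\sqrt{\mu r}\le G\le\sqrt{Lr}}\ I\Big(\frac GK\Big)\max\Big\{\frac{\sqrt{\mu m}}G,\frac1\kappa\Big\}.\label{eq:Lambda}
\end{align}

\begin{theorem}[Mean-tail trade-off]\label{thm:main}
There are $c,C>0$, depending only on $\theta$, such that the following holds for $\kappa\ge C$.
\begin{enumerate}
\item On each of $\cP$ and $\cP_1$, the infimum of $\sup\E[r_t]$ over all algorithms lies in $[cr_\star,Cr_\star]$.
\item On $\cP_1$, for all $m\ge Cr_\star$ and $r\ge Cm$,
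\begin{equation}\label{eq:main}
e^{-C\Lambda(m,r)}\le\pi(m,r)\le e^{-c\Lambda(m,r)} .
\end{equation}
\item On $\cP$, \eqref{eq:main} holds for $m\ge Cr_\star$ and $Cm\le r\le\kappa m$. For each $m$, one algorithm attains the upper bound at all these levels.
\end{enumerate}
\end{theorem}

For an algorithm $\cA$, let $Q_\cA(\delta)$ be the least $r$ such that $\PP[r_t>r]\le\delta$ for all $t$ and all problems in $\cP$. Let $Q^\star(\delta):=\inf_\cA Q_\cA(\delta)$, with no constraint on the mean.

\begin{corollary}[Minimax quantile]\label{cor:quantile}
Let $\theta<\infty$, $\kappa\ge C$, $0<\delta\le1/4$ and $\ell:=\log(1/\delta)$. Then
\begin{equation}\label{eq:quantile}
Q^\star(\delta)\asymp\kappa\psi+K\sqrt{\frac{\psi(\kappa+\ell)}\mu}+\Big(\kappa^{(\theta-1)_+}\,(\psi\ell)^{2\theta}\,\frac{K^2}\mu\Big)^{\frac1{2\theta+1}} .
\end{equation}
\end{corollary}

\begin{corollary}[No algorithm is optimal at all confidence levels]\label{cor:universal}
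Let $\theta<\infty$ and $\kappa\ge C$. Every algorithm $\cA$ satisfies
\[
\sup_{0<\delta\le1/4}\frac{Q_\cA(\delta)}{Q^\star(\delta)}\ \ge\ c\,\kappa^{\frac{\min\{2\theta,\theta+1\}}{2\theta+1}}\ \ge\ c\sqrt\kappa .
\]
\end{corollary}

\begin{remark}[Reading the exponent]
In \eqref{eq:Lambda}, $G$ is the slope that the algorithm is misled into climbing, and $I(G/K)$ is the price of one misleading observation. The other factors give the duration of the climb. The term $1/\kappa$ appears because a unique minimizer needs time of order $r/(\kappa\psi)$ to travel a distance $\sqrt{r/L}$, so faster motion can be recognized as a mistake. For $\theta\le1$ the gentlest slope is the worst, and
\[
\Lambda(m,r)=\frac r\psi\,I\Big(\frac{\sqrt{\mu r}}K\Big)\max\Big\{\sqrt{\frac mr},\frac1\kappa\Big\}.
\]
For $\theta>1$ the steepest slope can be the worst. This produces the factor $\kappa^{(\theta-1)_+}$ in \eqref{eq:quantile}.
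\end{remark}

\begin{remark}[Comparison with~\cite{kim}]
For centered errors, the growth $\ell^{2\theta}$ of the bound in~\cite{kim} is replaced by $\ell^{2\theta/(2\theta+1)}$, which is sublinear for every $\theta$. Moreover, \eqref{eq:quantile} tends to zero with $\psi$, and it remains of order $r_\star$ whenever $\ell\le\sqrt\kappa$.
\end{remark}

\subsection{Proofs}

We deduce these statements from the four theorems of Sections~\ref{sec:upper} and~\ref{sec:lower}. Let $\Lambda_0(m,r)$ be \eqref{eq:Lambda} with the maximum replaced by its first argument. Then
\begin{equation}\label{eq:L0}
\Lambda_0\le\Lambda\le\max\big\{1,\sqrt{r/(\kappa m)}\big\}\Lambda_0 .
\end{equation}
Substituting $G=s\sqrt r$ shows that, for $a\ge1$, both functions satisfy
\begin{equation}\label{eq:scale}
1\le\frac{\Lambda(am,r)}{\Lambda(m,r)}\le\sqrt a,\qquad \sqrt a\le\frac{\Lambda(m,ar)}{\Lambda(m,r)}\le a^2 .
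\end{equation}
If $r\ge m\ge r_\star$ and $G^2\ge\mu r$, then $G^2/K^2\ge\kappa\psi/m$, and so $I(G/K)\ge\kappa\psi/m$. Therefore
\begin{equation}\label{eq:floor}
\Lambda_0(m,r)\ge\sqrt{\kappa r/m}\qquad\text{for }r\ge m\ge r_\star .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorems~\ref{thm:chain} and~\ref{thm:lure}. For the upper bounds, choose the batch length $B$ of Section~\ref{sec:upper} so that $m_B\asymp m$ and the expected regret is at most $m$. Use Theorem~\ref{thm:one} if $r\le C\kappa m_B$, and Theorem~\ref{thm:two} otherwise. Conclude by \eqref{eq:L0} and \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Since $I(u)=\min\{u^2,u^{1/\theta}\}$,
\[
\Lambda(r,r)=\Lambda_0(r,r)=\frac r\psi\min\Big\{\frac{\mu r}{K^2},\ \kappa^{-\frac{(\theta-1)_+}{2\theta}}\Big(\frac{\mu r}{K^2}\Big)^{\frac1{2\theta}}\Big\}.
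\]
Let $\bar r$ solve $\Lambda(\bar r,\bar r)=\ell$. The right side of \eqref{eq:quantile} is of order $r_\star+\bar r$. The upper bound follows from \eqref{eq:scale} and Theorem~\ref{thm:one}, with $m_B$ between $r_\star+\bar r$ and twice this value.

Conversely, let $u=Q_\cA(\delta)<\infty$. Theorem~\ref{thm:chain} gives $u\ge cr_\star$. Put $m=2u+r_\star$ and $r=C_0m$, with $C_0$ from Theorem~\ref{thm:lure}. If $\delta\le1/(2C_0)$, then $\E\min\{r_t,r\}\le u+\delta r\le m$. That theorem yields $\ell\le C\Lambda(r,r)$, hence $\bar r\le Cr\le Cu$. If $\delta>1/(2C_0)$, then $\bar r\le Cr_\star$ by \eqref{eq:floor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
We may assume that the supremum is finite. Since \eqref{eq:quantile} is integrable in $\delta$, we have $\sup\E[r_t]\le m$ for some finite $m\ge r_\star$. For $r\ge\kappa^2m$, $\Lambda(m,r)=\frac r{\kappa\psi}I(\sqrt{\mu r}/K)$. Theorem~\ref{thm:lure} thus gives $Q_\cA(\delta)\ge c((\kappa\psi\ell)^{2\theta}K^2/\mu)^{1/(2\theta+1)}$ for all small $\delta$. For small $\delta$, $Q^\star(\delta)$ is of the order of the last term in \eqref{eq:quantile}. Dividing proves the claim.
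\end{proof}

\section{Speed-Limited Online Gradient Descent}\label{sec:upper}

Let $B$ be a power of two such that $m_B:=\kappa\psi B\ge r_\star$. Put
\[
\Delta:=\psi B,\qquad\rho:=\sqrt{\Delta/L},\qquad\gamma:=\sqrt{L\Delta}=\sqrt{\mu m_B}.
\]
Then $\gamma\rho=L\rho^2=\Delta$ and $K^2\le B\gamma^2$. A \emph{batch of length $B$} plays the current point $y$ for $B$ steps, forms a gradient estimate $\hat v$, and moves to
\begin{equation}\label{eq:step}
y^+=y-\rho\,\hat v/\|\hat v\|\qquad(y^+=y\text{ if }\hat v=0).
\end{equation}

The estimate is built as follows. Let $M\le B$ be the largest power of two not exceeding $\max\{1,K^2/\gamma^2\}$. For $p=1,2,4,\dots,M$, split the batch into $B/p$ consecutive groups of size $p$, and average the observations in each group. Among all closed balls that are centered at a group mean and contain more than half of the group means, take a smallest one, and call its center $z_p$. Let $s_p:=A_0K/\sqrt p$, with $A_0$ a large constant. Set $\hat z_1=z_1$, and let $\hat z_{2p}$ be the projection of $z_{2p}$ onto the ball of radius $3s_p$ around $\hat z_p$. The estimate is $\hat v:=\hat z_M$.

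\subsection{Bounds in expectation and in high probability}

\begin{theorem}[One speed]\label{thm:one}
Start at the origin and repeat batches of length $B$. On every problem in $\cP$ and for every $t$,
\[
\E[r_t]\le Cm_B,\qquad\PP[r_t>r]\le e^{-c\Lambda_0(m_B,r)}\quad\text{for all }r\ge Cm_B .
\]
\end{theorem}

For a level $r\ge C\kappa m_B$, we add a brake. Let $\epsilon>0$ be a small constant, and let $B'=qB\ge B$ be a power of two with
\[
\frac{\epsilon r}{2\kappa^2}\le\Delta':=\psi B'\le\frac{\epsilon r}{\kappa^2}.
\]
Call batches of length $B$ \emph{fast} and those of length $B'$ \emph{slow}. The symbols $\Delta,\rho,\gamma$ refer to fast batches, and \emph{tick $i$} means time $iB$. For large constants $A_1,A_2$, put $N:=\lceil A_1\kappa\sqrt q\rceil$ and $h_0:=\max\{q,\lceil\kappa\rceil\}$. A tick is \emph{monitored} if a fast batch began at each of the $N$ preceding ticks.

The method starts at the origin with a phase of fast batches. It raises an \emph{alarm} at a monitored tick $i$ if some monitored tick $i'<i$ of the same phase satisfies
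\begin{equation}\label{eq:alarm}
\|x_{iB}-x_{i'B}\|>A_2\,\rho\sqrt{\kappa\max\{i-i',h_0\}} .
\end{equation}
It then runs a phase of $\lceil r/\Delta'\rceil$ slow batches, after which a new fast phase begins.

\begin{theorem}[Two speeds]\label{thm:two}
For $r\ge C\kappa m_B$, this method satisfies $\E[r_t]\le Cm_B$ and $\PP[r_t>r]\le e^{-c\Lambda(m_B,r)}$ on every problem in $\cP_1$ and for every $t$.
\end{theorem}

\subsection{Proofs}

\begin{lemma}[Accuracy at all scales]\label{lem:est}
Suppose a batch of length $B$ begins at time $t$, and let $g=\nabla f_t(x_t)$. For every $\cF_t$-measurable $s\ge C\gamma$,
\[
\PP[\|\hat v-g\|>s\mid\cF_t]\le e^{-cBI(s/K)} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:graddrift}, the true gradients during the batch are within $3\gamma$ of $g$. If more than half of the group means are within $u$ of $g$, then the selected ball has radius at most $2u$ and contains one of them, so $\|z_p-g\|\le3u$. Suppose each group mean is farther than $u$ from $g$ with conditional probability at most $a$, given the past. A union bound over sets of groups gives
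\begin{equation}\label{eq:majority}
\PP[\|z_p-g\|>3u\mid\cF_t]\le(4a)^{B/(2p)} .
\end{equation}
Also, $\|\hat v-\hat z_p\|\le3(s_p+s_{2p}+\cdots)\le11s_p$. Now put $u=s/14$.

Suppose $u\ge s_1$. For $p=1$ we may take $a=2e^{-I(u/2K)}$, and $4a\le e^{-I(u/2K)/2}$ for large $A_0$. Outside the event in \eqref{eq:majority}, $\|\hat v-g\|\le3u+11s_1\le s$, as required.

Suppose $u<s_1$. Since $s\ge C\gamma$, we have $M\ge2$, $\gamma\le K/\sqrt M\le\sqrt2\gamma$ and $s_M\le u$. Let $p$ be the smallest group size with $s_p\le u$, so that $1/p\ge cs^2/K^2\ge cI(s/K)$. For $p'\le p$ we have $3\gamma\le s_{p'}/2$. Chebyshev's inequality then allows $a=C/A_0^2\le e^{-2}/4$ at radius $s_{p'}$. Hence $\|z_{p'}-g\|\le3s_{p'}$ for all $p'\le p$, except with probability at most
\[
\sum_{p'\le p}e^{-B/p'}\le2e^{-B/p}\le e^{-B/(4p)} .
\]
Projection onto a ball containing $g$ does not increase the distance to $g$. By induction $\|\hat z_p-g\|\le3s_p$, and so $\|\hat v-g\|\le14s_p\le s$.
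\end{proof}

Let $R_j$, $g_j$ and $G_j=\|g_j\|$ be the regret, the gradient and its norm at the start of batch $j$. Let $\E_j$ denote conditional expectation at that time. Call the batch \emph{bad} if $\|\hat v-g_j\|>G_j/2$, and let $b_j$ be the indicator of this event. Otherwise, the step makes an angle of at most $30^\circ$ with $-g_j$. Smoothness and Assumption~\ref{as:drift} give
\begin{equation}\label{eq:rough}
R_{j+1}-R_j\le\langle g_j,y^+-y\rangle+2\Delta\le\sqrt{2\Delta R_j}+2\Delta .
\end{equation}

Suppose $R_j\ge A_3m_B$, with $A_3$ a large constant. Then $G_j\ge\sqrt{2A_3}\,\gamma$, so $\Delta\le\rho G_j/8$ and
\begin{equation}\label{eq:onestep}
R_{j+1}-R_j\le-\rho G_j/4\ \text{ if }b_j=0,\qquad R_{j+1}-R_j\le2\rho G_j\ \text{ if }b_j=1 .
\end{equation}
By Lemma~\ref{lem:est}, $\E_jb_j\le e^{-c_1J_j}$, where $J_j:=BI(G_j/K)\ge I(G_j/\gamma)$. Take $A_3$ so large that $e^{c_1J_j/2}\ge82$, and put $c_2=c_1/82$. For $0\le z\le c_2J_j$,
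\begin{equation}\label{eq:mgf}
\E_j\,e^{z(41b_j-1)}\le e^{-z}\big(1+41z\,e^{41z-c_1J_j}\big)\le e^{-z}(1+z/2)\le e^{-z/2}.
\end{equation}

\begin{lemma}[Drift]\label{lem:drift}
Let $\Phi:[0,\infty)\to[0,\infty)$ satisfy $\sqrt a\,\Phi(R)\le\Phi(aR)\le a^2\Phi(R)$ for $a\ge1$, and $\sqrt{R/\Delta}\le\Phi(R)\le\Lambda_0(m_B,R)$ for $R\ge m_B$. Let $V_j:=e^{c_2\Phi(R_j)}$. There is $\beta=e^{-c/\sqrt\kappa}$ such that every batch of length $B$ satisfies
\[
\E_jV_{j+1}\le\beta V_j+e^{C\Phi(m_B)}\mathbf 1\{R_j<A_3m_B\}.
\]
\end{lemma}

\begin{proof}
If $R_j<A_3m_B$, then $R_{j+1}\le2A_3m_B$ by \eqref{eq:rough}, which suffices. Otherwise let $\eta=\rho G_j/R_j\le1/4$. By \eqref{eq:onestep}, the ratio $\Phi(R_{j+1})/\Phi(R_j)$ is at most $1-\eta/8$ if $b_j=0$, and at most $1+5\eta$ if $b_j=1$. Thus $V_{j+1}\le V_je^{z(41b_j-1)}$ with $z=c_2\eta\Phi(R_j)/8$.

By \eqref{eq:basic}, we may test the minimum in $\Lambda_0(m_B,R_j)$ at $G=G_j/\sqrt2$. This gives $\eta\Phi(R_j)\le\sqrt2J_j$. In the other direction, $\eta\Phi(R_j)\ge\rho\sqrt{2\mu/\Delta}=\sqrt{2/\kappa}$. Now apply \eqref{eq:mgf}.
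\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By \eqref{eq:scale} and \eqref{eq:floor}, Lemma~\ref{lem:drift} applies to $\Phi=\Lambda_0(m_B,\cdot)$. Since $V_0=1$ and $\Phi(m_B)\ge\sqrt\kappa$, iteration gives $\E V_j\le e^{C\Phi(m_B)}$. During batch $j$ we have $r_t\le R_j+\Delta$. Markov's inequality and \eqref{eq:scale} give
\[
\PP[r_t>r]\le\PP[R_j>r/2]\le\exp\big((C\sqrt{m_B/r}-c_2/4)\,\Phi(r)\big).
\]
This is the tail bound. Integrating it with \eqref{eq:floor} bounds the mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The constants are chosen in the order $A_1,A_2,\epsilon$, and last the constant in $r\ge C\kappa m_B$. Write $\Lambda=\Lambda(m_B,r)$, so that $\Lambda\ge\sqrt{r/\Delta}\ge\kappa\sqrt q$. For small $\epsilon$ we have $A_3m_{B'}\le r/4$.

\emph{Step 1: A bound valid at both speeds.} By \eqref{eq:scale} and \eqref{eq:floor}, Lemma~\ref{lem:drift} applies to $\Phi(R)=\sqrt{R/\Delta}$ for both batch lengths. Its additive term is $e^{C\sqrt\kappa}$ for fast batches, and at most $D:=e^{C\sqrt{\kappa q}}$ for all batches.

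Let $U_i$ be the value of $V$ at the first batch start at or after tick $i$. Let $a_i=\E[U_i;\text{ a batch starts at tick }i]$. Then
\[
\E U_{i+1}\le\E U_i-(1-\beta)a_i+D,\qquad\E U_i\le a_i+\dots+a_{i+q-1}.
\]
Hence $\E U_{i+q}\le\beta\,\E U_i+qD$, and $\E U_i\le1+qD$ for $i<q$. It follows that
\begin{equation}\label{eq:U}
a_i\le\E U_i\le e^{C\sqrt{\kappa q}}\quad\text{for all }i .
\end{equation}
The batch in progress at time $t$ began at one of the last $q$ ticks. So \eqref{eq:U} implies $(\E r_t^2)^{1/2}\le C\kappa q\Delta$. Applying Lemma~\ref{lem:drift} over $N$ fast batches gives, for large $A_1$,
\begin{equation}\label{eq:monitored}
\E[U_i;\ i\text{ is monitored}]\le\beta^Na_{i-N}+\frac{e^{C\sqrt\kappa}}{1-\beta}\le e^{C\sqrt\kappa}.
\end{equation}

\emph{Step 2: The mean.} Consider ticks $i'<i$ and put $h=\max\{i-i',h_0\}$. By Assumption~\ref{as:drift} and \eqref{eq:basic}, the minimizers at these ticks are within $\sqrt{2h\Delta/\mu}=\rho\sqrt{2\kappa h}$ of each other. This is the only use of uniqueness. Thus \eqref{eq:alarm} forces a regret of at least $A_2^2h\Delta/18$ at one of two monitored ticks. By \eqref{eq:monitored}, this has probability at most $2e^{-\sqrt h}$ for large $A_2$. Summing over $i'$, an alarm at a given tick has probability at most $Ch_0e^{-\sqrt{h_0}}$.

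Let $i=\lfloor t/B\rfloor$. If $i<N$, Theorem~\ref{thm:one} applies. Otherwise, either $i$ is monitored, or an alarm occurred within the last $N+q\lceil r/\Delta'\rceil\le Ch_0^3$ ticks. The first event contributes at most $C\kappa\Delta$ to $\E r_t$, by \eqref{eq:monitored}. By the Cauchy-Schwarz inequality, the second contributes at most $C\kappa q\Delta\,h_0^2e^{-\sqrt{h_0}/2}\le C\Delta$. So $\E r_t\le Cm_B$.

\emph{Step 3: Climbing requires bad batches.} A \emph{string} is a sequence of consecutive batches whose starting regrets all lie in $[r/4,r]$. Let $\rho_j,\Delta_j$ be the parameters of batch $j$, and define
\[
A_4:=10A_2/\sqrt\epsilon,\qquad w_j:=\min\{\rho_jG_j,\,A_4\kappa\Delta_j\}.
\]
We claim that, on every sample path, the rise of the regret over any string is at most
\begin{equation}\label{eq:string}
\frac r{20}+\sum_jw_j\Big(4b_j-\frac18\Big).
\end{equation}

Give batch $j$ the \emph{allowance} $w_j(4b_j-\frac14)$. Call it \emph{steep} if $\rho_jG_j>A_4\kappa\Delta_j$. By \eqref{eq:onestep}, a batch that is not steep rises by at most its allowance. Slow batches are never steep, since $\rho_jG_j\le\sqrt{2\Delta'r}\le2\kappa\Delta'/\sqrt\epsilon$. The unmonitored batches of one fast phase exceed their allowances by at most $3N\sqrt{2\Delta r}\le C\sqrt\epsilon\,r$ in total, with $C$ independent of $\epsilon$.

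Now scan the string from left to right. On reaching a steep batch that starts at a monitored tick, with gradient $g$ and $G=\|g\|>A_4\kappa\gamma$, open a block of
\[
h:=\lceil2\epsilon G^2/(\kappa\gamma^2)\rceil
\]
batches. The block is \emph{interrupted} if the string ends before it does, or if an alarm occurs during it or at its end. In that case we close it at once. Resume scanning after the block.

Steepness gives $h\ge200A_2^2\kappa$, and $G^2\ge\mu r/2$ gives $h\ge q$. Thus $h\ge h_0$, and $\sqrt{2\epsilon}\,G\le\gamma\sqrt{\kappa h}\le2\sqrt\epsilon\,G$. Put $d=A_2\rho\sqrt{\kappa h}$ and $w=A_4\kappa\Delta$. For small $\epsilon$,
\begin{equation}\label{eq:block}
d\le\frac{h\rho}{10},\qquad Ld+3\gamma\sqrt h\le\frac G{10},\qquad Gd\le\frac{hw}{10},\qquad hw\le80A_2\sqrt\epsilon\,r .
\end{equation}
Until an alarm, the iterates of the block stay within $d$ of its first point. The last one is within $d+\rho\le2d$ in any case. So the rise over the block is at most $2Gd+2Ld^2+h\Delta\le hw/2$. An interrupted block therefore exceeds its total allowance by at most $hw$.

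In an uninterrupted block, \eqref{eq:graddrift} and \eqref{eq:block} show that all gradients are within $G/10$ of $g$. Hence $0.9w\le w_j\le w$, and each batch that is not bad moves at least $\rho/2$ in the direction $-g$. If $n_b$ batches are bad, then $(h-n_b)\rho/2-n_b\rho\le d\le h\rho/10$, so $n_b\ge h/4$. The total allowance is then at least $(0.9-0.25)hw$, which covers the rise.

Each fast phase contains at most one interrupted block. For small $\epsilon$, each fast phase that meets the string thus exceeds its allowances by at most $r/20$. Between two such phases lies a complete slow phase. On it $w_j\ge\Delta'$, so $\frac18\sum w_j\ge r/8$, which pays for one excess. This proves \eqref{eq:string}.

\emph{Step 4: The tail.} For a batch in a string, test the minimum in $\Lambda(m_B,R_j)$ at $G_j/\sqrt2$. With \eqref{eq:scale}, this gives $\Lambda w_j/r\le CJ_j$ for either batch length. So \eqref{eq:mgf} applies with $z=\alpha w_j/8$ and $\alpha=c\Lambda/r$. Consequently $\exp(\alpha\sum_jw_j(4b_j-\frac18))$, started at a given tick and stopped when $R_j$ leaves $[r/4,r]$, is a supermartingale. By \eqref{eq:string} and the maximal inequality, the probability that some string starting at that tick rises by $r/3$ is at most $e^{-\alpha r/4}=e^{-c\Lambda}$.

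Suppose $r_t>r$. Then the current batch began with regret above $3r/4$. Let $n_1=\lceil C\sqrt\kappa\,\Lambda\rceil$, and consider the last $(n_1+2)q\le C\Lambda^3$ ticks. There are two cases.

In the first, all batch starts in this window have regret at least $r/4$. The window then does not contain time $0$, and it contains at least $n_1$ batch starts. By Lemma~\ref{lem:drift}, \eqref{eq:U} and $V\ge1$, this has probability at most $\beta^{n_1}e^{C\sqrt{\kappa q}}\le e^{-\Lambda}$.

In the second, take the last batch start with regret below $r/4$. By \eqref{eq:rough}, the next one has regret at most $0.3r$. From there until the regret first exceeds $3r/4$, the batches form a string that rises by more than $r/3$.

Therefore $\PP[r_t>r]\le e^{-\Lambda}+C\Lambda^3e^{-c\Lambda}$. Since $r\ge C\kappa m_B$ makes $\Lambda$ large, the theorem follows.
\end{proof}

\section{Lower Bounds for All Online Algorithms}\label{sec:lower}

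\subsection{Statements}

Throughout this section $\kappa\ge C$. Both results hold after an arbitrary burn-in time $t_0$, in a dimension that does not depend on $t_0$ or on the algorithm. The first adapts the chain method of~\cite{carmon,arjevani,yue,ou} to drifting costs and Gaussian errors; we claim no novelty for the underlying mechanism. The second is the trade-off itself.

\begin{theorem}[Typical regret]\label{thm:chain}
For every algorithm and every $t_0\ge0$, there are a problem in $\cP_1$ and a time $t\ge t_0$ with $\PP[r_t\ge cr_\star]\ge1/2$.
\end{theorem}

\begin{theorem}[A small mean forces a large tail]\label{thm:lure}
There is a constant $C_0$ such that the following holds for $m\ge r_\star$, $r\ge C_0m$ and $t_0\ge0$. Suppose an algorithm satisfies $\E r_t\le m$ for all $t\ge t_0$ and all problems in $\cP_1$. Then, for some problem in $\cP_1$ and some $t\ge t_0$,
\[
\PP[r_t>r]\ge e^{-C\Lambda(m,r)} .
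\]
If $t_0=0$, it suffices to assume $\E\min\{r_t,r\}\le m$.
\end{theorem}

\subsection{Proofs}

We use three building blocks. Let $\chi$ be a smooth non-decreasing function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $s\in[0,k]$, let $\omega_i=\omega_i(s):=\min\{1,(s-i+1)_+\}$. Then $\omega_{k+1}=0$, and $\omega_{i+1}>0$ implies $\omega_i=1$. Finally, for a unit vector $u$, let
\[
S_u(y):=2R+\langle u,y\rangle\big(1-\chi(\|y\|/3R)\big).
\]
Here $R\ge2$ is an absolute constant chosen so that $\|\nabla^2S_u\|\le1/2$. We have $0\le S_u\le C$ and $\|\nabla S_u\|\le C$. For $\omega\in[0,1]$, the function $\frac12\|y\|^2-\omega S_u(y)$ is $\frac12$-strongly convex with minimizer $\omega u$. We write $S$ for the case $u=1\in\R$.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
\emph{The costs.} Let $u_1,\dots,u_k$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. For $y=(y_1,\dots,y_k)\in(\R^D)^k$, put $\xi_0=1$, $\xi_i=1-\chi(\|y_i-u_i\|)$, and
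\begin{equation}\label{eq:chain}
H_s(y):=\tfrac12\|y\|^2-\sum_{i=1}^k\omega_i\,\xi_{i-1}\,S_{u_i}(y_i).
\end{equation}
The Hessian is block tridiagonal with bounded blocks, so $H_s$ is $C$-smooth. Replacing every $\xi_i$ by $1$ gives a $\frac12$-strongly convex minorant, which agrees with $H_s$ at its minimizer $y^*=(\omega_iu_i)_i$. Hence $H_s(y)-H_s^*\ge\frac14\|y-y^*\|^2$.

We check the PL inequality. If $\|y_i-u_i\|\le1/3$ whenever $\omega_{i+1}>0$, then $H_s$ and the minorant have the same value and gradient at $y$. Otherwise, take the first index $i$ for which this fails. Then $\omega_i=\xi_{i-1}=1$. Since $\xi_i$ decreases radially from $u_i$,
\[
\langle\nabla_{y_i}H_s,\,y_i-u_i\rangle\ge\tfrac12\|y_i-u_i\|^2,
\]
so $\|\nabla H_s\|\ge1/6$. As $\|\nabla H_s-y\|^2\le Ck$, we obtain $H_s-H_s^*\le\frac12\|y\|^2+Ck\le Ck\|\nabla H_s\|^2$.

Let $B=1+\lfloor K/\sqrt{L\psi}\rfloor$. Set $f_t(x)=L'\lambda^2H_{\min\{k,2t/B\}}(x/\lambda)$, where $L'=cL$, $L'\lambda^2=\epsilon\psi B$, and $k\asymp\kappa$ is even. Assumptions~\ref{as:pl} and~\ref{as:drift} hold if $c$, $k/\kappa$ and $\epsilon$ are small enough. Let $T=kB/2$ and $j(t)=1+\lfloor t/B\rfloor$. For $t<T$, the error has independent $\mathcal N(0,K^2/8D)$ entries on blocks $j(t)-1$ and $j(t)$; all other errors vanish. Then $\E e^{\|e_t\|^2/K^2}\le2$.

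\emph{The information bound.} Consider a modified run in which the terms $i>j(t)$ of \eqref{eq:chain} are deleted when forming $v_t$. For $t\le T$ and $i\ge j(t)$, let $E_{t,i}$ be the event $\|x_{t,i}/\lambda-u_i\|<2/3$ in that run. If none of these events occurs, the deleted terms have zero gradient, so the true and modified runs coincide. In that case $r_T\ge L'\lambda^2k/18\ge cr_\star$.

The inequality $\|y-u_i\|<2/3$ implies $\langle u_i,y/\|y\|\rangle>\sqrt5/3$. If $y$ is independent of $u_i$, Hoeffding's inequality bounds its probability by $e^{-D/4}$. This covers $i>j(t)$.

For $i=j(t)$, compare with the run in which term $i$ is deleted as well, so that $x_t$ is independent of $u_i$. At most $B-1$ observations before time $t$ are affected. Their conditional means shift by at most $CL'\lambda$, within the noisy blocks. The Gaussian likelihood ratio therefore has second moment at most
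\[
\exp\big(CD(B-1)L'^2\lambda^2/K^2\big)\le e^{C\epsilon D}\le e^{D/8},
\]
because $B(B-1)\le2K^2/(L\psi)$. By the Cauchy-Schwarz inequality, $\PP[E_{t,i}]\le e^{-D/16}$.

Choose $D$ with $k(T+1)e^{-D/16}\le1/2$, and fix the $u_i$ by averaging. For $t_0>0$, hold $f_0$ fixed without noise until time $t_0$; it does not depend on the $u_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lure}]
We build two problems. In the \emph{lure}, the minimizer moves along a path, and the algorithm must follow. In the \emph{trap}, the same path leads uphill, and the errors imitate the lure.

\emph{Step 1: Parameters.} Let $G$ attain the minimum in \eqref{eq:Lambda}, and put $\bar m=\max\{m,G^2/(\kappa^2\mu)\}$. Then
\begin{equation}\label{eq:Lbar}
\Lambda:=\Lambda(m,r)=\frac{r\sqrt{\mu\bar m}}{\psi G}I(G/K),\qquad G\le\kappa\sqrt{\mu\bar m},\qquad\bar m\le\max\{m,r/\kappa\}.
\end{equation}
For a large absolute constant $A$, put $\nu=A\mu$ and $\lambda=A^2\sqrt{\bar m/\mu}$. Taking $C_0$ and $\kappa$ large, we have $\nu\lambda^2=A^5\bar m\le r$ and $3\nu\le L$. Define
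\[
f^\circ(x):=\frac\nu2\|x\|^2+\sum_{i=1}^n\Pi(x_i-2\lambda).
\]
Here $\Pi$ is convex, $(L/2)$-smooth, and zero on $(-\infty,0]$. It is specified in Steps 3 and 4, together with two integers $k$ and $N_0$ that do not depend on $n$.

\emph{Step 2: The lure.} Until time $t_1=t_0+N_0$, the cost is $f^\circ$ and there is no noise. Afterwards, for a set $\cI$ of $k$ coordinates, relabeled $1,\dots,k$, the cost is
\[
f_t^{\rm lure}(x):=f^\circ(x)-\nu\lambda^2\sum_{i=1}^k\omega_i(s_t)S(x_i/\lambda),\qquad s_t:=\min\{k,(t-t_1)/\tau\}.
\]
With $\tau=\lceil C\nu\lambda^2/\psi\rceil\le C\bar m/\psi$, Assumption~\ref{as:drift} holds. These costs are $L$-smooth and $(\nu/2)$-strongly convex. Their minimizer $x_t^*$ equals $\lambda\omega(s_t)$ on $\cI$ and $0$ elsewhere. So, for any admissible errors and $t\ge t_0$,
\begin{equation}\label{eq:follow}
\E\|x_t-x_t^*\|^2\le4\bar m/\nu\le\lambda^2/100 .
\end{equation}

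Take $n\ge4k(N_0+1)$. The law of $x_0,\dots,x_{t_1}$ does not depend on $\cI$. By averaging over disjoint sets, we can choose $\cI$ so that $\sum_{t=t_0}^{t_1}\E\|x_{t,\cI}\|^2\le\lambda^2/400$. Let $t_2=t_1+k\tau$. By Markov's inequality, with probability at least $1/2$ in the lure,
\begin{equation}\label{eq:event}
\|x_{t,\cI}\|<\lambda/6\ \text{ for }t_0\le t<t_1,\qquad\text{and}\qquad\|x_{t_2}-x_{t_2}^*\|\le\lambda/3 .
\end{equation}

The trap also equals $f^\circ$ until $t_0$ and has no noise before $t_1$. Between $t_0$ and $t_1$, it changes only on $\{\|x_\cI\|\ge\lambda/6\}$. We stop both runs if they enter this set in that period, before the gradient is observed. Times before $t_1$ then contribute nothing to the divergence $\KL$ between the stopped lure and the stopped trap. For an event $E$ of the stopped run with $\PP_{\rm lure}[E]\ge1/2$, the data-processing inequality gives
\begin{equation}\label{eq:com}
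\PP_{\rm trap}[E]\ge\tfrac14e^{-2\KL}.
\end{equation}
Note also that $\Lambda\ge1$ by \eqref{eq:floor}, and that \eqref{eq:Lbar} gives
\begin{equation}\label{eq:budget}
\frac{r\tau}{G\lambda}\,I(G/K)\le C\Lambda .
\end{equation}

\emph{Step 3: A staircase, when $G\lambda\le12r$.} Put
\[
L'=AG/\lambda,\qquad\epsilon=\nu/L',\qquad k=2+\lfloor r/(L'\lambda^2)\rfloor,\qquad\Pi(x)=\tfrac12L'x_+^2 .
\]
Step 1 and $G^2\ge\mu r$ give $L'\le L/A$, $\epsilon\le1$, $k\epsilon\le3$ and $k\le Cr/(G\lambda)$.

Let $\varphi:\R\to[0,1]$ be non-decreasing, with bounded and Lipschitz derivative, and equal to $\frac1{20}(y-\frac16)_+^2$ for $y\le3$. Then $\varphi'\ge1/60$ on $[1/3,3]$, and $\varphi(y)+\chi(y)\le Cy\varphi'(y)$ for $y\le3$. For $s\in[0,k]$ define
\begin{align*}
W_s(y)&:=\sum_{i=1}^k\omega_i\varphi(y_i)+\sum_{i=2}^k\omega_i\chi(y_i)\big(1-\varphi(y_{i-1})\big),\\
Z_s(y)&:=\frac\epsilon2\|y\|^2+\frac12\sum_{i=1}^n(y_i-2)_+^2+W_s(y).
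\end{align*}
Both functions are $C$-smooth, $0\le W_s\le2k$, and the origin is the unique minimizer of $Z_s$. Moreover,
\[
\partial_iW_s\ge\varphi'(y_i)\big(\omega_i-\omega_{i+1}\chi(y_{i+1})\big)\ge0,\qquad\partial_iW_s=0\ \text{ if }y_i\le1/6 .
\]

We claim that $\epsilon Z_s\le C\|\nabla Z_s\|^2$. The sign pattern gives $\|\nabla Z_s\|^2\ge\|\nabla Z_0\|^2\ge2\epsilon Z_0$. It remains to bound $\epsilon W_s$, which is at most $6$. There are three cases, with $i$ ranging over $1,\dots,k$.
\begin{itemize}
\item If some $y_i\ge3$, then $\partial_iZ_s\ge1$.
\item Otherwise, suppose some $i$ has $\omega_i\ge1/2$ and $y_i>1/3$, and take the largest. Either $\omega_{i+1}\chi(y_{i+1})=0$, or $0<\omega_{i+1}<1/2$ and $\omega_i=1$. In both cases $\partial_iZ_s\ge1/120$.
\item If there is no such $i$, the same reasoning gives $\partial_iW_s\ge\omega_i\varphi'(y_i)/2$ for all $i$. Then $(\partial_iZ_s)^2\ge2\epsilon\omega_iy_i\varphi'(y_i)\ge c\epsilon\omega_i(\varphi+\chi)(y_i)$, and we sum over $i$.
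\end{itemize}
This proves the claim. For large $A$, the functions $L'\lambda^2Z_s(x/\lambda)$ are therefore $L$-smooth and PL with constant $c\nu\ge\mu$. At $s=0$ we recover $f^\circ$.

In the trap, $s$ increases linearly from $0$ to $k$ between $t_0$ and $t_1$, and then stays at $k$. Assumption~\ref{as:drift} holds with $N_0=\lceil CkL'\lambda^2/\psi\rceil$. For $t\ge t_1$, both problems use the errors of Lemma~\ref{lem:imitate}(b) with
\[
d_t:=\nabla f_t^{\rm trap}(x_t)-\nabla f_t^{\rm lure}(x_t)=AG\Big(\nabla W_k(x_t/\lambda)+\epsilon\big(\omega_i(s_t)S'(x_{t,i}/\lambda)\big)_{i\le k}\Big).
\]
The second vector has norm at most $C\epsilon\sqrt k\le C$. The point $x_t^*/\lambda$ has the form $(1,\dots,1,\omega,0,\dots,0)$, where at most two partial derivatives of $W_k$ are non-zero. Since $\nabla W_k$ is $C$-Lipschitz with bounded entries,
\begin{equation}\label{eq:dt}
\|d_t\|^2\le CG^2\min\big\{k,\ 1+\|x_t-x_t^*\|^2/\lambda^2\big\}.
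\end{equation}
By \eqref{eq:follow}, $\E_{\rm lure}I(\|d_t\|/K)\le CI(G/K)$. Stop the runs at $t_2$ at the latest. The chain rule and \eqref{eq:budget} give $\KL\le Ck\tau I(G/K)\le C\Lambda$.

On the event \eqref{eq:event}, $\chi(x_{t_2,i}/\lambda)=1$ for all $i\le k$. The regret in the trap is then at least $L'\lambda^2(k-1)>r$. Inequality \eqref{eq:com} finishes this case.

\emph{Step 4: A wall, when $G\lambda>12r$.} First, $G>K$. Indeed, the function minimized in \eqref{eq:Lambda} is strictly increasing on $(0,K]$. So $G\le K$ would force $G=\sqrt{\mu r}$, and then $G\lambda=A^2\sqrt{r\bar m}\le r$.

Take $k=1$, $\Pi'(x)=\min\{Lx_+/2,G\}$ and $b=3r/G$. Then $\Pi(b)\ge Gb-G^2/L\ge2r$. The lure has no noise. The interval $[\lambda/4,\lambda/2]$ contains $\lfloor\lambda/4b\rfloor\ge G\lambda/(24r)$ disjoint intervals $(a,a+b)$. Choose one that $x_{t,1}$ visits at most $24r\tau/(G\lambda)$ times in expectation during $t_1\le t<t_2$ in the lure.

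In the trap, the term $\Pi(x_1-2\lambda)$ slides to $\Pi(x_1-a)$ between $t_0$ and $t_1$. Assumption~\ref{as:drift} holds with $N_0=\lceil4G\lambda/\psi\rceil$. For $t\ge t_1$, let
\[
f_t^{\rm trap}(x):=f_t^{\rm lure}(x)-\Pi(x_1-2\lambda)+\Pi(x_1-a).
\]
All these costs are $L$-smooth and $(\nu/2)$-strongly convex. Comparing with the origin, every point with $x_1\ge a+b$ has regret at least $\Pi(b)-\nu\lambda^2/2>r$ in the trap.

Use the errors of Lemma~\ref{lem:imitate}(a). Stop the runs also at the first $t\ge t_1$ with $x_{t,1}\ge a+b$, and at $t_2$ at the latest. Before stopping, the gradients differ only when $x_{t,1}\in(a,a+b)$, and then by at most $G$. As $I(G/K)\ge1$, the chain rule and \eqref{eq:budget} give $\KL\le C\Lambda$.

The event \eqref{eq:event} implies that the run stops by reaching $a+b$. By \eqref{eq:com}, some $t\in[t_1,t_2]$ satisfies $\PP_{\rm trap}[r_t>r]\ge e^{-C\Lambda}/(\tau+1)$. Finally, $K<G\le\sqrt{Lr}$ and $r\ge\kappa\psi$ give $\Lambda\ge\sqrt{\bar m/\psi}\ge c\log(\tau+1)$. The factor $\tau+1$ is thus absorbed.

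\emph{Step 5: The truncated hypothesis.} If $t_0=0$, we may take $t_1=0$, since each trap at time $t_1$ is minimized at the origin. Then \eqref{eq:follow} is used in only two places. For \eqref{eq:event}, the inequality $\|x_t-x_t^*\|>\lambda/3$ implies $\min\{r_t,r\}\ge\nu\lambda^2/36$ in the lure, so Markov's inequality still applies. For \eqref{eq:dt}, the bound $k\le Cr/\bar m$ gives $\|d_t\|^2\le CG^2(1+\min\{r_t,r\}/\bar m)$. The truncated mean suffices in both places.
\end{proof}

\section{Conclusions}\label{sec:concl}

For drifting PL costs with centered errors, we determined which pairs of guarantees on the instantaneous regret, in expectation and in high probability, are achievable. The trade-off is set by the speed of the algorithm. No algorithm is optimal at all confidence levels, even under sub-Gaussian noise.

Some questions are not settled here. With multiple minimizers and $r\gg\kappa m$, our results only place the optimal exponent between $c\Lambda_0$ and $C\Lambda$. The lower bounds require $\kappa$ above a constant and, in general, a large dimension. They apply also to composite costs under the proximal-PL condition, which include the costs studied here, but we have not proved matching upper bounds for that larger class.

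\end{document}
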